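\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\prob{{\mathbb P}}
\def\pe{\prob_{\rm err}}
\def\cX{\mathcal{X}}
\def\cM{\mathcal{M}}
\def\cQ{\mathcal{Q}}
\def\cZ{\mathcal{Z}}
\def\eps{\epsilon}

\title{Information aggregation on regular trees with unlimited feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized binary hypothesis testing on the $k$-ary tree of depth $t$, which has $n=k^t$ leaves. Each node passes one of $m$ symbols to its parent, but may first receive any amount of feedback from that parent.

We show that the error probability is subexponential in $n$ for every $m$ and every protocol, and we give matching schemes. For $m=2$ the optimal error probability is $\exp\{-\lambda_k^{t+o(t)}\}$, where $\lambda_0=0$ and $\lambda_{j+1}=(1+\sqrt{1+4\lambda_j^2})/2$. This rate is strictly better than any rate attainable without feedback. For general $m$ the optimum is $\exp\{-n^{1-\Theta(1/(m^2\log k))}\}$, and the logarithm of the error probability grows by a factor $k\cos(\pi/(m+1))+O(m^{-2}\log k)$ per level. Decay remains subexponential when the upward bits are spread over several rounds of interaction.
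\end{abstract}

\section{Introduction}

Let the nodes of a rooted network observe signals that are independent and identically distributed given a hidden state $s\in\{0,1\}$. The root has to guess $s$, and each link can carry only a symbol from a finite alphabet $\cM$ towards it. Communication away from the root is often much cheaper. A base station has more power than its sensors, and a supervisor can put a detailed question to a subordinate and ask for a brief answer. This suggests the following question:

\begin{quote}
\emph{How much of the accuracy lost to short messages can be recovered if communication away from the root is free?}
\end{quote}

Consider first a star with $n$ sensors. The error probability is $\exp\{-\Theta(n)\}$ even without feedback, and exponential decay extends to trees of bounded height \cite{TTW1}. Feedback adds little in the star. Shalaby and Papamarcou \cite{SP} and Tay \cite{Tay} showed that it leaves the error exponent unchanged in several architectures, and Kazemi, Pensia and Jog \cite{KPJ} showed that sequential interaction saves at most a constant factor in the number of samples. Tay also found that feedback can improve the constant in front of $n$ when the root has limited memory. The line network behaves very differently: with one-way communication, its error probability decays subexponentially \cite{TTW2}.

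Regular trees lie between these two cases. Kanoria and Montanari \cite{KM} studied one-way protocols on the $k$-ary tree of depth $t$, with signals at the $n=k^t$ leaves. For binary messages they proved that
\begin{equation}\label{eq:KM}
\pe\ge\exp\big\{-C\,((k+1)/2)^t\big\},
\end{equation}
a rate that majority voting attains for odd $k$. For even $k$, Zhang et al.\ \cite{Z1} achieved the growth factor $\sqrt{k(k+2)}/2$ per level. They also gave schemes for larger alphabets \cite{Z1,Z2}. For $|\cM|=m\ge3$, write $\pe=\exp\{-n^{\rho}\}$. The scheme of \cite{KM} has growth factor $k(1-1/m)$ for sufficiently accurate signals, so that $1-\rho=O(1/m)$. The converse of \cite{KM} gives $1-\rho\ge e^{-O(m)}$, provided that all internal nodes use one rule and that this rule satisfies irreducibility conditions.

In this paper a node may send an arbitrary query to each child before the child replies, and the query may depend on the replies already received. We place no conditions on the rules, and we allow signals at all nodes. Our results are as follows.
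\begin{enumerate}
\item For $m=2$ and every $k\ge2$ we find the optimal exponent. It is $\rho=\log_k\lambda_k$, where
\begin{equation}\label{eq:binrec}
\lambda_0=0,\qquad \lambda_{j+1}=\frac{1+\sqrt{1+4\lambda_j^2}}{2}.
\end{equation}
Thus $\lambda_2$ is the golden ratio, and $\lambda_k>(k+1)/2$ for all $k\ge 2$. Feedback therefore breaks the bound \eqref{eq:KM} and changes the power of $n$. (The same sequence gives the step parameters of Nesterov's method \cite{Nes}.)
\item For all $m,k\ge2$, the optimal exponent obeys
\begin{equation}\label{eq:order}
\frac{C_1}{m^2\log k}\le 1-\rho\le\frac{C_2}{m^2\log k}
\end{equation}
with absolute constants $C_1,C_2>0$. Moreover, the optimal growth factor is
\begin{equation}\label{eq:cos}
k^{\rho}=k\cos\frac{\pi}{m+1}+O\Big(\frac{\log k}{m^2}\Big).
\end{equation}
\item If each link carries at most $R$ bits upward, interleaved in any way with unlimited feedback, then $1-\rho\ge C_3\,4^{-R}/\log(k(R+3))$. By \eqref{eq:order} with $m=2^R$, this is optimal up to a factor logarithmic in $R$.
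\end{enumerate}

A one-way protocol is a protocol with empty queries. Our lower bounds on $\pe$ therefore apply in particular to node-dependent rules, to reducible rules and to signals at internal nodes, which were left open in \cite{KM}. Our claims of optimality concern the model with feedback.

Several ideas in the proofs come from earlier work. Following \cite{KM}, we track the product of the logarithms of the two error probabilities. The new step is that one adaptive query changes this product in a way governed by the norm of an $m\times m$ Jordan block. Our scheme for general $m$ steers an accumulated cost vector, in the spirit of Blackwell's approachability strategy \cite{Bla}. Both schemes start with an amplification step of the kind used by Valiant \cite{Val}. The third result uses a counting form of the rectangle argument from communication complexity \cite{KN}.

Some questions remain open. We do not find the exact exponent for a fixed pair $(k,m)$ with $m\ge3$, and we have not optimized the absolute constants. We also do not know whether the logarithmic factor in the third result is needed, or how short the queries can be made.

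Section \ref{sec:model} describes the model. Section \ref{sec:binary} treats binary messages, Section \ref{sec:general} general alphabets, and Section \ref{sec:rounds} protocols with several rounds.

\section{Model Definition}\label{sec:model}

Fix $k\ge2$ and an alphabet $\cM$ of size $m\ge2$. The network is the complete $k$-ary tree of depth $t$, with the leaves at level $0$ and the root at level $t$. We write $n=k^t$. The state $s\in\{0,1\}$ has prior probabilities $\pi_0,\pi_1>0$. Given $s$, the nodes receive independent signals with law $p_s$ on a finite set $\cX$. We assume $p_0\ne p_1$ and, as in \cite{KM}, $p_s(x)>0$ for all $s$ and $x$. Probabilities given $s$ are denoted by $\prob_s$, and logarithms are natural. Our schemes ignore the signals at internal nodes, so all results also hold when only the leaves receive signals.

A node becomes active when it receives a \emph{query} from its parent. Queries are taken from an arbitrary set. The node then polls its children one at a time, each at most once: it sends the child a query and obtains a \emph{reply} in $\cM$. Finally it sends its own reply to its parent. The choice of the next child, the query to that child and the final reply may depend on everything the node has seen so far, including its signal. The root starts the process and outputs a decision in $\{0,1\}$. The rules may depend on the node and on $t$, and may be randomized. We call a collection of such rules a \emph{protocol}.

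Let $\pe$ be the probability that the decision differs from $s$, and let $P_t^*$ be its infimum over protocols. The optimal growth factors and exponents are
\[
\Lambda_-=\liminf_{t\to\infty}\big(\log(1/P_t^*)\big)^{1/t},\qquad
\Lambda_+=\limsup_{t\to\infty}\big(\log(1/P_t^*)\big)^{1/t},\qquad
\rho_\pm=\log_k\Lambda_\pm .
\]
Eqs.~\eqref{eq:order} and \eqref{eq:cos} are statements about both $\rho_-$ and $\rho_+$.

The error probability of a randomized protocol is an average of error probabilities of deterministic ones. In proving lower bounds on $\pe$ we may therefore assume that the protocol is deterministic. For a fixed query, the reply of a node is then a function of the signals in its subtree.

\section{Binary messages}\label{sec:binary}

For $m=2$ we determine the growth factor exactly.

\begin{theorem}\label{thm:binary}
Let $m=2$ and define $\lambda_k$ by Eq.~\eqref{eq:binrec}. There is $C<\infty$, depending only on the prior and on $p_0,p_1$, such that for all $k\ge2$, all $t$ and all protocols,
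\begin{equation}\label{eq:lower}
\pe\ge\exp\{-C\lambda_k^t\}.
\end{equation}
Conversely, $P_t^*\le\exp\{-\lambda_k^{t-o(t)}\}$ for each $k$. Thus $\Lambda_-=\Lambda_+=\lambda_k$.
\end{theorem}

\subsection{Proof of the lower bound}

The argument works for every alphabet, so we give it for general $m$. Let $J_m$ be the $m\times m$ matrix with ones immediately above the diagonal and zeros elsewhere. With $\|\cdot\|$ the Euclidean operator norm, define
\begin{equation}\label{eq:rec}
\lambda_0=0,\qquad\lambda_{j+1}=\|\lambda_jI+J_m\|.
\end{equation}
The two singular values of $wI+J_2$ have product $w^2$ and difference $1$. Hence Eq.~\eqref{eq:rec} reduces to Eq.~\eqref{eq:binrec} when $m=2$. In general $\lambda_1=1$, and the vector $(1,1,0,\dots,0)$ shows that $\lambda_{j+1}\ge\lambda_j+1/2$.

\begin{definition}
A \emph{test} is a $\{0,1\}$-valued function $\psi$ of the signals. If $\psi$ is not constant, then $\alpha=\prob_0(\psi=1)$ and $\beta=\prob_1(\psi=0)$ lie in $(0,1)$, and the \emph{strength} of $\psi$ is $\sqrt{\log(1/\alpha)\log(1/\beta)}$. Constant tests have strength $0$. The strength of a function $Y$ of the signals is the largest strength of a test that is a function of $Y$.
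\end{definition}

Let $u_0<\infty$ be the strength of a single signal. The lower bound rests on the next lemma.

\begin{lemma}\label{lem:key}
In a deterministic protocol, the reply of a node at level $\tau$ to any fixed query has strength at most $u_\tau=u_0(1+\lambda_k+\dots+\lambda_k^\tau)$. The decision of the root has strength at most $u_t$.
\end{lemma}

\begin{proof}[Proof of Eq.~\eqref{eq:lower}]
Since $\lambda_k\ge3/2$, we have $u_t\le3u_0\lambda_k^t$. By Lemma \ref{lem:key}, one of the two error probabilities of the decision is at least $e^{-u_t}$. Hence $\pe\ge\min(\pi_0,\pi_1)\exp\{-3u_0\lambda_k^t\}$.
\end{proof}

To prove Lemma \ref{lem:key}, we bound the gain from choosing a test after seeing one message.

\begin{lemma}\label{lem:jordan}
Let $Y$ be a function of a set of signals, with at most $m$ values and strength at most $u$. For each value $y$, let $\psi_y$ be a test of strength at most $w$ that depends only on signals outside this set. Then the test $\psi_Y$ has strength at most $\|wI+uJ_m\|$.
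\end{lemma}

\begin{proof}
We may assume that $\psi_Y$ is not constant. Write its error probabilities as $e^{-A}$ and $e^{-B}$, with $0<A,B<\infty$, and let $\alpha_y,\beta_y$ be those of $\psi_y$. By independence,
\[
e^{-A}=\sum_y\prob_0(Y=y)\,\alpha_y,\qquad e^{-B}=\sum_y\prob_1(Y=y)\,\beta_y .
\]
Label the values taken by $Y$ as $1,\dots,m'$, where $m'\le m$, so that $\alpha_1\le\dots\le\alpha_{m'}$. Put $a_j=-\log\prob_0(Y\ge j)$ and $b_j=-\log\prob_1(Y\le j)$. Considering the tests $\mathbf 1\{Y>j\}$, we have
\begin{equation}\label{eq:ab1}
a_1=0,\qquad b_{m'}=0,\qquad a_{j+1}b_j\le u^2\quad(j<m').
\end{equation}
Suppose that $a_j<A$. Since $e^{-A}\ge e^{-a_j}\alpha_j$, every $i\le j$ has $\alpha_i\le e^{-(A-a_j)}<1$. The bound on the strength of $\psi_i$ then gives $\beta_i\ge\exp\{-w^2/(A-a_j)\}$. (If $\psi_i$ is constant, it equals $0$ and $\beta_i=1$.) Summing over $i\le j$, we obtain
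\begin{equation}\label{eq:ab2}
b_j\ge B-\frac{w^2}{A-a_j}\qquad\text{whenever }a_j<A.
\end{equation}
Eqs.~\eqref{eq:ab1} and \eqref{eq:ab2} are preserved if we multiply $A$ and the $a_j$ by $\sqrt{B/A}$ and divide $B$ and the $b_j$ by the same number. We may thus take $A=B=S$, where $S$ is the strength of $\psi_Y$.

Let $T$ be the symmetric tridiagonal $2m\times2m$ matrix with zero diagonal and off-diagonal entries $w,u,w,\dots,u,w$. Separating even and odd indices shows that its eigenvalues are plus and minus the singular values of $wI+uJ_m$. Suppose that $S>\|wI+uJ_m\|$. Then $SI-T$ is positive definite, so its pivots
\[
d_1=S,\qquad d_{2j}=S-\frac{w^2}{d_{2j-1}},\qquad d_{2j+1}=S-\frac{u^2}{d_{2j}}
\]
are positive up to and including $d_{2m}$. We have $S-a_1=d_1$. If $S-a_j\ge d_{2j-1}$, then Eq.~\eqref{eq:ab2} gives $b_j\ge d_{2j}$. If also $j<m'$, then Eq.~\eqref{eq:ab1} gives $S-a_{j+1}\ge d_{2j+1}$. By induction $b_{m'}\ge d_{2m'}>0$, which contradicts Eq.~\eqref{eq:ab1}.
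\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The statement holds at level $0$. Assume it at level $\tau$. Take a node at level $\tau+1$, and fix its query and a test based on its reply (or its decision, if it is the root). Fix also the value of its own signal.

\smallskip\noindent{\bf Claim:} Given any history of replies that leaves $j$ children unpolled, the test has strength at most $\lambda_ju_\tau$ as a function of the signals in the subtrees of those children.

\smallskip\noindent Proof of Claim: If no further child is polled, the test is constant. This covers $j=0$. Otherwise the history determines the next child and its query. The reply $Y$ of that child has strength at most $u_\tau$. By induction on $j$, each value of $Y$ leaves a test of strength at most $\lambda_{j-1}u_\tau$ on the other $j-1$ subtrees. Lemma \ref{lem:jordan} gives the bound $u_\tau\|\lambda_{j-1}I+J_m\|=\lambda_ju_\tau$, as claimed.

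\smallskip
Now apply Lemma \ref{lem:jordan} once more, with the node's own signal as $Y$. The test has strength at most $\|\lambda_ku_\tau I+u_0J_{|\cX|}\|\le\lambda_ku_\tau+u_0=u_{\tau+1}$.
\end{proof}

\subsection{Costs and queries}

We next set up the language for our schemes, again for general $m$. Let $\cQ=[0,\infty)^2$, and write $\xi<z$ if the inequality is strict in both coordinates. For a finite set $Z\subset\cQ$, let
\[
D(Z)=\{\xi\in\cQ:\ \xi<z\text{ for some }z\in Z\}.
\]

\begin{definition}
The \emph{cost} of a possible value $y$ of an observation $Y$ is the point
\[
\big(-\log\prob_0(Y=y),\,-\log\prob_1(Y=y)\big)\in\cQ .
\]
We say that $Y$ \emph{clears} $Z$ if none of its costs lies in $D(Z)$. We say that \emph{level $\tau$ can clear $Z$} if some choice of rules on the subtree of a node at level $\tau$ produces a reply that clears $Z$.
\end{definition}

In our schemes a query names a set that the child can clear, and the child runs the corresponding rules. Randomization is used only at the leaves, with independent coins. The subtrees are then independent given $s$. Hence the cost of a sequence of replies is the sum of the costs of the individual replies, each computed for the query that was asked.

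\begin{lemma}\label{lem:basic}
\textup{(i)} Let $|Z|\le m-1$ and $\Delta=(k\log m,\,k\log m)$. If $Y$ takes at most $m^k$ values and clears $Z+\Delta$, then some function of $Y$ with at most $m$ values clears $Z$.

\textup{(ii)} For every $L<\infty$, some level can clear every finite $Z\subset[0,L]^2$.

\textup{(iii)} If level $t$ can clear $\{(a,a)\}$, then $P_t^*\le me^{-a}$.
\end{lemma}

\begin{proof}
(i) List the points $(a_i,b_i)$ of $Z$ with $a_1\le a_2\le\cdots$. Let $\sigma$ be the number of indices $i$ for which the observed value $y$ has $\prob_0(Y=y)\le m^{-k}e^{-a_i}$. For $i\le j$, summing over $y$ gives $\prob_0(\sigma=j)\le e^{-a_i}$. For $i>j$, each value $y$ with $\sigma=j$ has $\prob_1(Y=y)\le m^{-k}e^{-b_i}$, because $Y$ clears $Z+\Delta$. Hence $\prob_1(\sigma=j)\le e^{-b_i}$. So $\sigma$ clears $Z$.

(ii) Let nodes at odd levels send the OR, and nodes at even levels the AND, of the bits of two children. Two levels map the probability $p$ of a $1$ to $f(p)=p^2(2-p)^2$. The map $f$ is increasing on $[0,1]$, and $f(p)-p=p(p-1)(p^2-3p+1)$. Its iterates therefore tend to $0$ if $p<p^*=(3-\sqrt5)/2$, and to $1$ if $p>p^*$. Choose $x^*$ with $p_0(x^*)<p_1(x^*)$. Let a leaf with signal $x$ send $1$ with probability
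\[
p^*+\tfrac13\big(\mathbf 1\{x=x^*\}-\tfrac12p_0(x^*)-\tfrac12p_1(x^*)\big).
\]
Then $p<p^*$ under $\prob_0$ and $p>p^*$ under $\prob_1$. At a high enough even level the reply $\sigma$ has $\prob_0(\sigma=1)\le e^{-L}$ and $\prob_1(\sigma=0)\le e^{-L}$, which suffices.

(iii) The root computes a reply that clears $\{(a,a)\}$. It decides $1$ exactly when the value obtained has $\prob_0$-probability at most $e^{-a}$. Both error probabilities are at most $me^{-a}$.
\end{proof}

Lemma \ref{lem:jordan} suggests measuring a point $(a,b)$ by $\sqrt{ab}$. However, the sets $\{\sqrt{ab}\le W\}$ are unbounded, so Lemma \ref{lem:basic}(ii) cannot start an induction on them. We use instead the power mean
\[
F(a,b)=\Big(\frac{a^r+b^r}{2}\Big)^{1/r}
\]
with a small $r\in(0,1)$. Like every weighted power mean of order $r$, it is continuous, nondecreasing, homogeneous of degree one and superadditive on $\cQ$. Its sublevel sets are bounded. Also $F(a,b)\ge\sqrt{ab}$, and $F(a,b)\to\sqrt{ab}$ as $r\to0$, uniformly on compact subsets of $(0,\infty)^2$. Finally, fix $r$ and $M,\gamma>0$. By homogeneity and uniform continuity on compact sets, all large enough $W$ satisfy
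\begin{equation}\label{eq:shift}
F(z+\Delta)\le F(z)+\gamma W\qquad\text{whenever }F(z)\le MW.
\end{equation}

\subsection{A matching scheme}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:binary}]
Fix $\delta\in(0,1/4)$. For $1\le j<k$ let $\kappa_j=\lambda_j/\lambda_{j+1}\in(0,1)$. Eq.~\eqref{eq:binrec} gives $1-\kappa_j^2=1/\lambda_{j+1}$. Since $(2\kappa^r-1)^{1/r}\to\kappa^2$ as $r\to0$, we can fix $r$ such that, for all these $j$, we have $2\kappa_j^r>1$ and
\begin{equation}\label{eq:rchoice}
1-(2\kappa_j^r-1)^{1/r}\le(1+\delta)/\lambda_{j+1}.
\end{equation}
Suppose that level $\tau$ can clear $\{z\}$ whenever $F(z)\le W$.

\smallskip\noindent{\bf Claim:} Let $1\le j\le k$ and $F(z)\le\lambda_jW/(1+\delta)$. A node at level $\tau+1$ can poll at most $j$ children so that the sequence of replies clears $\{z\}$.

\smallskip\noindent Proof of Claim: The case $j=1$ is immediate. Assume the claim for $j$, and let $z=(A,B)$ satisfy $F(z)\le\lambda_{j+1}W/(1+\delta)$. We may assume $A,B>0$, since otherwise $D(\{z\})$ is empty. Define
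\[
\omega_1=\frac{A^r}{A^r+B^r},\qquad\omega_2=1-\omega_1,\qquad
\nu_i=\max\Big\{0,\ 1-\frac{1-\kappa_j^r}{\omega_i}\Big\}^{1/r},
\]
and let $z'=((1-\nu_1)A,(1-\nu_2)B)$. A power mean of order $r$ is at most the arithmetic mean with the same weights. Using this twice,
\[
\frac{F(z')}{F(z)}=\Big(\sum_i\omega_i(1-\nu_i)^r\Big)^{1/r}
\le1-\sum_i\omega_i\nu_i
\le1-\Big(\sum_i\omega_i\nu_i^r\Big)^{1/r}
\le1-(2\kappa_j^r-1)^{1/r}.
\]
By Eq.~\eqref{eq:rchoice}, $F(z')\le W$, so we may ask the first child to clear $\{z'\}$. The cost $(a,b)$ of its reply has $a\ge(1-\nu_1)A$ or $b\ge(1-\nu_2)B$. By symmetry consider the first case. If $\nu_1=0$, then $a\ge A$ and we stop. Otherwise
\[
F(\nu_1A,B)=(\omega_1\nu_1^r+\omega_2)^{1/r}F(z)=\kappa_jF(z)\le\lambda_jW/(1+\delta),
\]
and we use at most $j$ further children to clear $\{(\nu_1A,B)\}$. The total cost then has first coordinate at least $A$ or second coordinate at least $B$. This proves the claim.

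\smallskip
Combine the case $j=k$ with Eq.~\eqref{eq:shift} and Lemma \ref{lem:basic}(i). There is $W_0$, independent of $\tau$, such that if $W\ge W_0$, then level $\tau+1$ can clear $\{z\}$ whenever $F(z)\le\lambda_kW/(1+2\delta)$. The factor $\lambda_k/(1+2\delta)$ exceeds $1$, so this step can be repeated. Lemma \ref{lem:basic}(ii) supplies a starting level $t_0$ for $W=W_0$. By Lemma \ref{lem:basic}(iii),
\[
P_t^*\le2\exp\big\{-W_0\,(\lambda_k/(1+2\delta))^{t-t_0}\big\}\qquad(t\ge t_0).
\]
As $\delta$ is arbitrary, $\Lambda_-\ge\lambda_k$.
\end{proof}

\section{Non-binary messages}\label{sec:general}

We now allow any $m\ge2$. Throughout this section,
\[
\phi=\frac{\pi}{m+1},\qquad c=\cos\phi,\qquad\eps=1-c=2\sin^2(\phi/2).
\]
Note that $c\ge1/2$, $\sin^2\phi\le2\eps$ and $2/(m+1)^2\le\eps\le5/m^2$. We first construct a scheme, and then show that no protocol does much better.

\subsection{An efficient scheme}

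An $m$-valued reply has to serve $m-1$ thresholds at once, so the queries can no longer be tuned to a single test. Instead, the node keeps a running sum of the costs of the replies it has received. The direction of this sum tells the next child where fine resolution is needed. Away from that direction the tolerance grows quadratically, which is the reason for a loss of order $1/m^2$.

For $o\in(0,\infty)^2$ and $z\in\cQ$, define
\[
g_o(z)=F(o+z)-F(o).
\]
Superadditivity and homogeneity give
\begin{equation}\label{eq:ray}
F(z)\le g_o(z)\le g_{\ell o}(z)\qquad\text{for all }\ell\ge1.
\end{equation}
The next lemma provides the queries.

\begin{lemma}\label{lem:cover}
Let $\theta>0$ and $\Theta\ge\theta+1$, and suppose that
\begin{equation}\label{eq:w}
w=w(\theta,\Theta)=c-\theta\eps-\frac{(1+\theta)^2\sin^2\phi}{\Theta-\theta}
\end{equation}
is positive. Then the following holds for all small enough $r$. For every $v\in(0,\infty)^2$ with $F(v)=1$, there is a set $Z\subset\cQ$ of at most $m-1$ points such that
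\[
g_{\theta v}\le1\ \text{ on }Z,\qquad g_{\Theta v}\ge w\ \text{ on }\cQ\setminus D(Z).
\]
\end{lemma}

\begin{proof}
We construct $Z$ greedily. We then show that a failure of the construction for arbitrarily small $r$ leads to an impossible system of inequalities.

\smallskip\noindent\emph{Construction.} Let $\omega_i=v_i^r/2$, so that $\omega_1+\omega_2=1$, and put
\[
G(a,b)=F(v_1a,v_2b)=(\omega_1a^r+\omega_2b^r)^{1/r}.
\]
Set $a_0=0$. Given $a_{j-1}$, let $b_j$ be the least nonnegative number with
\begin{equation}\label{eq:inner}
G(\Theta+a_{j-1},\Theta+b_j)\ge\Theta+w.
\end{equation}
If $b_j=0$, stop. Otherwise Eq.~\eqref{eq:inner} is an equality, and superadditivity gives $G(\theta+a_{j-1},\theta+b_j)\le\theta+w<\theta+1$. So we can define $a_j>a_{j-1}$ by
\begin{equation}\label{eq:outer}
G(\theta+a_j,\theta+b_j)=\theta+1.
\end{equation}

Suppose that the construction stops at an index $j_0\le m$, and take $Z=\{(v_1a_j,v_2b_j):1\le j<j_0\}$. By Eq.~\eqref{eq:outer}, $g_{\theta v}=1$ on $Z$. Let $\xi=(v_1a,v_2b)\in\cQ\setminus D(Z)$. Let $j$ be the first index in $\{1,\dots,j_0-1\}$ with $a<a_j$, or $j=j_0$ if there is none. Then $a\ge a_{j-1}$ and $b\ge b_j$, so $g_{\Theta v}(\xi)\ge w$ by Eq.~\eqref{eq:inner}. Thus $Z$ is as required.

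\smallskip\noindent\emph{Removing the weights.} Suppose instead that $b_1,\dots,b_m>0$. Define nonnegative numbers
\[
\bar a_j=G(\Theta+a_j,\Theta+b_{m-j})-\Theta\quad(0\le j<m),\qquad
\bar b_j=\bar a_{m-j}\quad(1\le j\le m).
\]
A sum $G(a,b)^r+G(a',b')^r$ does not change when $b$ and $b'$ are exchanged. Hence, for $1\le j\le m$,
\begin{align}
2F(\Theta+\bar a_{j-1},\Theta+\bar b_j)^r
&=G(\Theta+a_{j-1},\Theta+b_j)^r+G(\Theta+a_{m-j},\Theta+b_{m-j+1})^r\nonumber\\
&=2(\Theta+w)^r.\label{eq:sym1}
\end{align}
Superadditivity gives $\theta+\bar a_j\ge G(\theta+a_j,\theta+b_{m-j})$. The same exchange then shows that, for $1\le j<m$,
\begin{equation}\label{eq:sym2}
2F(\theta+\bar a_j,\theta+\bar b_j)^r
\ge G(\theta+a_j,\theta+b_j)^r+G(\theta+a_{m-j},\theta+b_{m-j})^r=2(\theta+1)^r.
\end{equation}
Since $F(a,b)\ge\sqrt{ab}$, Eq.~\eqref{eq:sym1} bounds every $\bar a_j$ and $\bar b_j$ by $(\Theta+w)^2/\Theta$, whatever $r$ and $v$ are.

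If the lemma is false, this situation occurs along a sequence $r\to0$, with $v$ depending on $r$. Passing to a convergent subsequence in Eqs.~\eqref{eq:sym1} and \eqref{eq:sym2}, we obtain nonnegative numbers with
\begin{equation}\label{eq:limit}
\begin{aligned}
(\Theta+\bar a_{j-1})(\Theta+\bar b_j)&=(\Theta+w)^2&&(1\le j\le m),\\
(\theta+\bar a_j)(\theta+\bar b_j)&\ge(\theta+1)^2&&(1\le j<m).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{The limiting system has no solution.} Let $U=1+\theta$ and $d=(\Theta-\theta)/U$. Since $w>0$, we have $U^2\sin^2\phi<\Theta-\theta\le(\Theta-\theta)^2$, and so $d>\sin\phi$. Put $S=c+\sqrt{d^2-\sin^2\phi}$. Then
\[
S^2-d^2+1=2cS,\qquad US\ge U\Big(c+d-\frac{\sin^2\phi}{d}\Big)=\Theta+w.
\]
In terms of the positive numbers $X_j=(\theta+\bar a_j)/U$ and $Y_j=(\theta+\bar b_j)/U$, Eq.~\eqref{eq:limit} gives
\[
(d+X_{j-1})(d+Y_j)\le S^2\quad(1\le j\le m),\qquad X_jY_j\ge1\quad(1\le j<m).
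\]
For $1\le j\le m$ define $\zeta_j$ by $S\zeta_j=S^2-d(d+X_{j-1})$. The first inequality reads $(d+X_{j-1})Y_j\le S\zeta_j$, so $\zeta_1,\dots,\zeta_m>0$. For $j<m$ the second gives
\[
dX_j\ge\frac{d}{Y_j}\ge\frac{d(d+X_{j-1})}{S\zeta_j}=\frac{S}{\zeta_j}-1 .
\]
Therefore $S\zeta_{j+1}\le S^2-d^2+1-S/\zeta_j$, that is, $\zeta_{j+1}\le2c-1/\zeta_j$. Also $\zeta_1\le2c$. By induction, using $\sin((j+2)\phi)=2c\sin((j+1)\phi)-\sin(j\phi)$,
\[
\zeta_j\le\frac{\sin((j+1)\phi)}{\sin(j\phi)}\qquad(1\le j\le m).
\]
As $(m+1)\phi=\pi$, we get $\zeta_m\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:scheme}
There is an absolute constant $C$ such that, for all $k,m\ge2$ and all $p_0\neq p_1$,
\[
\Lambda_-\ge k\cos\frac{\pi}{m+1}-\frac{C\log k}{m^2}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Set
\[
\theta=40/k,\qquad\Lambda=1+(k-1)c-4000\,\eps\log k .
\]
We will show that $\Lambda_-\ge\Lambda$ whenever
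\begin{equation}\label{eq:cond}
\Lambda\ge1+k/4\qquad\text{and}\qquad\eps\big(\theta+(1+\theta)^2/5\big)\le1/4 .
\end{equation}
These conditions hold for all $m$ once $k$ is large, and for each fixed $k$ once $m$ is large. They thus fail for only finitely many pairs $(k,m)$, and for those the theorem is trivial if $C$ is large enough.

Assume Eq.~\eqref{eq:cond}. For $1\le j<k$ let $\Theta_j=\theta\Lambda+(j-1)/4$ and $w_j=w(\theta,\Theta_j)$. Then $\Theta_j-\theta\ge(j+39)/4$, so
\[
c-w_j\le\eps\Big(\theta+\frac{8(1+\theta)^2}{j+39}\Big).
\]
By Eq.~\eqref{eq:cond}, $w_j\ge1/4$. Since $\theta\le20$, we also have $\sum_{j<k}(c-w_j)\le\eps(40+3528\log k)<4000\,\eps\log k$. Hence
\[
\gamma=1+\sum_{j<k}w_j-\Lambda>0 .
\]
Fix $r$ so small that Lemma \ref{lem:cover} applies to each pair $(\theta,\Theta_j)$.

Call a level \emph{$W$-good} if it can clear every set $Z$ of at most $m-1$ points with the following property: for some $o\in(0,\infty)^2$ with $F(o)\ge\theta W$, we have $g_o\le W$ on $Z$.

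\smallskip\noindent{\bf Claim:} There is $W_0$ such that, if $W\ge W_0$ and level $\tau$ is $W$-good, then level $\tau+1$ is $\Lambda W$-good.

\smallskip\noindent Proof of Claim: Let $|Z|\le m-1$, and suppose that $g_o\le\Lambda W$ on $Z$ with $F(o)\ge\theta\Lambda W$. By Eq.~\eqref{eq:ray} we may scale $o$ down so that $F(o)=\theta\Lambda W$. Then $F(o+z)\le(1+\theta)\Lambda W$ for $z\in Z$. By Eq.~\eqref{eq:shift}, if $W_0$ is large enough,
\begin{equation}\label{eq:Zprime}
g_o\le(\Lambda+\gamma)W\qquad\text{on }Z'=Z+\Delta .
\end{equation}
The node polls its children in order. Let $\xi_j$ be the cost of the $j$-th reply, and put $o_j=o+\xi_1+\dots+\xi_{j-1}$.

Consider child $j<k$, and suppose that $F(o_j)\ge\Theta_jW$, as is true for $j=1$. Let $v=o_j/F(o_j)$, and let $Z_j$ be $W$ times the set given by Lemma \ref{lem:cover} for $\theta$, $\Theta_j$ and $v$. Then $g_{\theta Wv}\le W$ on $Z_j$, so the child can be asked to clear $Z_j$. Its reply has $\xi_j\notin D(Z_j)$, and Eq.~\eqref{eq:ray} gives
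\begin{equation}\label{eq:progress}
F(o_{j+1})-F(o_j)=g_{o_j}(\xi_j)\ge g_{\Theta_jWv}(\xi_j)\ge w_jW.
\end{equation}
As $w_j\ge1/4$, the supposition passes from $j$ to $j+1$.

The last child is asked for what remains. Put $\xi=\xi_1+\dots+\xi_{k-1}$ and
\[
Z_k=\{z-\xi:\ z\in Z',\ \xi<z\}.
\]
For a point $z-\xi$ of this set, Eqs.~\eqref{eq:Zprime} and \eqref{eq:progress} give
\[
g_{o_k}(z-\xi)=g_o(z)-\big(F(o_k)-F(o)\big)\le\Big(\Lambda+\gamma-\sum_{j<k}w_j\Big)W=W .
\]
Also $F(o_k)\ge\theta W$, so the child can clear $Z_k$. If $\xi+\xi_k<z$ for some $z\in Z'$, then $z-\xi\in Z_k$ and $\xi_k\in D(Z_k)$, which is impossible. Hence the sequence of $k$ replies clears $Z'$. By Lemma \ref{lem:basic}(i), the node can compress it to a reply that clears $Z$. This proves the claim.

\smallskip
By Eq.~\eqref{eq:ray}, all the sets in the definition of $W_0$-good lie in the bounded region $\{F\le W_0\}$. So some level $t_0$ is $W_0$-good, by Lemma \ref{lem:basic}(ii). Each level $t\ge t_0$ is then $W$-good with $W=W_0\Lambda^{t-t_0}$. Taking $o=(\theta W,\theta W)$, we see that it can clear $\{(W,W)\}$. Lemma \ref{lem:basic}(iii) gives $\Lambda_-\ge\Lambda\ge kc-4000\,\eps\log k$, and $\eps\le5/m^2$.
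\end{proof}

\subsection{Subexponential decay of error probability}

\begin{theorem}\label{thm:converse}
Let $k,m\ge2$, and define $\lambda_k$ by Eq.~\eqref{eq:rec}. Every protocol satisfies $\pe\ge\exp\{-C\lambda_k^t\}$, where $C$ depends only on the prior and on $p_0,p_1$. Moreover,
\[
\lambda_k\le k-\frac{k-1}{(m+1)^2}
\qquad\text{and}\qquad
\lambda_k\le k\cos\frac{\pi}{m+1}+\frac{5}{m^2}\Big(1+\frac32\log k\Big).
\]
\end{theorem}

Together with Theorem \ref{thm:scheme}, this yields the estimates announced in the introduction.

\begin{corollary}\label{cor:main}
Uniformly in $k,m\ge2$,
\[
\Lambda_\pm=k\cos\frac{\pi}{m+1}+O\Big(\frac{\log k}{m^2}\Big),\qquad
1-\rho_\pm=\Theta\Big(\frac{1}{m^2\log k}\Big).
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The bound on $\pe$ was proved for general $m$ in Section \ref{sec:binary}. It remains to estimate $\lambda_k$. The matrix $J_m+J_m^{\mathsf T}$ is the adjacency matrix of a path on $m$ vertices, and its largest eigenvalue is $2c$. Hence, for $w\ge0$,
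\[
w+c\le\|wI+J_m\|\le\sqrt{w^2+2cw+1}\le w+c+\frac{1-c^2}{2(w+c)}.
\]
The first inequality comes from the quadratic form at the top eigenvector, and the second from expanding $(wI+J_m)^{\mathsf T}(wI+J_m)$. Since $\lambda_1=1$ and $c\ge1/2$, the first gives $\lambda_j+c\ge1+jc\ge(1+c)(j+2)/3$ for $j\ge1$. Therefore
\[
\lambda_{j+1}\le\lambda_j+c+\frac{3\eps}{2(j+2)}\qquad(j\ge1).
\]
Bounding the last term by $\eps/2$ gives $\lambda_k\le k-(k-1)\eps/2$. Summing it over $j$ gives $\lambda_k\le kc+\eps(1+\frac32\log k)$. Now use $2/(m+1)^2\le\eps\le5/m^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first statement follows from Theorems \ref{thm:scheme} and \ref{thm:converse}. They also give $k/(2(m+1)^2)\le k-\Lambda_\pm\le C'k/m^2$ for an absolute constant $C'$. Binary protocols are available for every $m$, so $\Lambda_\pm\ge k/2$ by Theorem \ref{thm:binary}. Hence $(1-\rho_\pm)\log k=\log(k/\Lambda_\pm)$ is of order $1/m^2$.
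\end{proof}

\section{Several rounds of interaction}\label{sec:rounds}

So far each node has replied once. Suppose now that a node may be polled up to $R$ times, and answers each query with one bit. Before each answer it may poll its children in any adaptive order, as long as no child is polled more than $R$ times in total. Nodes remember everything they have seen. We take the rules to be defined, and to respect these budgets, for every sequence of at most $R$ queries. This model contains that of Section \ref{sec:model} with $m=2^R$. A node can now go back and forth between its children, so the proof of Lemma \ref{lem:key} no longer applies.

\begin{theorem}\label{thm:rounds}
Fix $k\ge2$, $R\ge1$, the prior and $p_0,p_1$. There is $C<\infty$ such that, for all $t$, every protocol with at most $R$ upward bits per link satisfies
\[
\pe\ge\exp\{-Cn^{\rho}\},\qquad\rho=1-\frac{4^{-R-6}}{\log(k(R+3))}.
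\]
\end{theorem}

Fix a deterministic protocol. A \emph{dialogue} with a node consists of $R$ queries, each followed by a bit. Its \emph{event} is the set of signal configurations in the node's subtree for which the node answers those queries with those bits.

\begin{definition}
Consider the game in which a questioner chooses the queries of a dialogue with node $i$, and a responder chooses the bits, each seeing all earlier moves. A point $(A,B)$ is \emph{forcible} at $i$ if the responder has a strategy ensuring that the event $E$ of the dialogue has $\prob_0(E)\ge e^{-A}$ and $\prob_1(E)\ge e^{-B}$.
\end{definition}

Let $K=k^h$ be the least power of $k$ with $K\ge R+3$, and set
\[
N=2^{R+4},\qquad\eta=\frac{1}{8N^2},\qquad\mu=k(1+\eta)^{-1/h}.
\]
Note that $\mu^2\ge k$.

\begin{lemma}\label{lem:force}
There is $V<\infty$, independent of $t$ and of the protocol, such that at any node of level $\tau$, every point $(A,B)$ with $A,B\ge R$ and $AB\ge V\mu^{2\tau}$ is forcible.
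\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
Regard the decision of the root as its answer to a first, empty query. Apply Lemma \ref{lem:force} with $A=B=\max(R,\sqrt V\mu^t)$. Some decision has probability at least $e^{-A}$ under both hypotheses, so $\pe\ge\min(\pi_0,\pi_1)e^{-A}$. Finally,
\[
1-\log_k\mu=\frac{\log(1+\eta)}{\log K}\ge\frac{\eta/2}{\log(k(R+3))},
\]
and $\eta/2=4^{-R-6}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:force}]
Let $L=\max_{s,x}\log(1/p_s(x))$, and take
\[
V=\max\{(2LK)^2,\ 6LKR,\ 2L^2K/\eta\}.
\]
By always choosing the bit that is conditionally more likely under $\prob_0$, the responder ensures $\prob_0(E)\ge2^{-R}$. Then $E$ is nonempty. The subtree of a node at level $\tau$ has at most $2k^\tau$ signals, so $\prob_1(E)\ge e^{-2Lk^\tau}$. The same holds with the hypotheses exchanged. Thus a point with $A,B\ge R$ is forcible whenever $\max(A,B)\ge2Lk^\tau$. This proves the lemma for $\tau<h$.

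Assume the lemma at level $\tau$. Let $i$ be a node at level $\tau+h$, and let $A,B\ge R$ with $AB\ge V\mu^{2(\tau+h)}$. We may assume $\max(A,B)<2Lk^{\tau+h}$. Since $\mu^2\ge k$, it follows that
\begin{equation}\label{eq:large}
\min(A,B)\ge V/(2L)\ge\max\{3KR,\ LK/\eta\}.
\end{equation}

Suppose that $(A,B)$ is not forcible at $i$. The game has finite length and perfect information, so the questioner has a winning strategy. Fix this strategy. Fix also the signals at the nodes of the subtree of $i$ that lie above level $\tau$; there are fewer than $K$ of them. Number the descendants of $i$ at level $\tau$ by $1,\dots,K$. Call a \emph{run} the record of all queries and answers exchanged with these descendants and above them, up to the questioner. We complete each descendant's dialogue with fixed dummy queries at the end. A run is determined by the bits of the $K$ descendants, so there are at most $2^{RK}$ runs.

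Let $\cZ$ be the set of vectors in $\{0,\dots,N\}^K$ with coordinate sum $T$, where $T$ is chosen to maximize $|\cZ|$. Since $K\ge R+3$,
\[
|\cZ|\ge\frac{(N+1)^K}{NK+1}\ge\frac{N^{K-1}}{K}=4^K2^{RK}\,\frac{2^{2K-R-4}}{K}\ge4^K2^{RK}.
\]
Put $\delta=4\eta=1/(2N^2)$, and for $0\le y\le N$ define
\[
A(y)=\frac{(1+\eta)A}{K}\,e^{\delta(y-T/K)},\qquad
B(y)=\frac{(1+\eta)B}{K}\,e^{-\delta(y-T/K)}.
\]
Their product is at least $V\mu^{2\tau}$. Both are at least $R$, by Eq.~\eqref{eq:large} and $\delta N\le1$. So $(A(y),B(y))$ is forcible at every descendant. Each $z\in\cZ$ now defines a run: let descendant $j$ answer according to a strategy that forces $(A(z_j),B(z_j))$.

Some run arises from a set $\cZ'\subset\cZ$ of at least $4^K$ vectors. Let $E_j$ be the event of descendant $j$ in this run. Let $z_j^-$ and $z_j^+$ be the least and the greatest value of $z_j$ on $\cZ'$. The guarantees of all the strategies involved apply to the same event $E_j$, so
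\[
\prob_0(E_j)\ge e^{-A(z_j^-)},\qquad\prob_1(E_j)\ge e^{-B(z_j^+)}.
\]
For $z\in\cZ'$, the vectors $z-z^-$ are distinct and have nonnegative integer coordinates with sum $g=T-\sum_jz_j^-$. Hence $4^K\le\binom{g+K-1}{K-1}\le2^{g+K-1}$, and $g\ge K$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\sum_jA(z_j^-)\le(1+\eta)(1-\delta+\delta^2N^2)A=(1+\eta)(1-2\eta)A\le(1-\eta)A .
\]
The same argument applied to $z^+-z$ gives $\sum_jB(z_j^+)\le(1-\eta)B$.

Let $E$ be the event of the dialogue with $i$ in this run. It contains every configuration that has the fixed signals above level $\tau$ and lies in each $E_j$, since such a configuration reproduces the run. By independence and Eq.~\eqref{eq:large},
\[
\prob_0(E)\ge e^{-LK-(1-\eta)A}\ge e^{-A},\qquad
\prob_1(E)\ge e^{-LK-(1-\eta)B}\ge e^{-B}.
\]
So the questioner's strategy loses this play, a contradiction.
\end{proof}

\begin{thebibliography}{99}

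\bibitem{Bla} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.

\bibitem{KM} Y.~Kanoria and A.~Montanari, ``Subexponential convergence for information aggregation on regular trees,'' arXiv:1104.2939, 2011.

\bibitem{KPJ} H.~Kazemi, A.~Pensia and V.~Jog, ``The sample complexity of distributed simple binary hypothesis testing under information constraints,'' arXiv:2506.13686, 2025.

\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}, Cambridge University Press, 1997.

\bibitem{Nes} Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, 1983.

\bibitem{SP} H.~M.~H.~Shalaby and A.~Papamarcou, ``A note on the asymptotics of distributed detection with feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, 1993.

\bibitem{Tay} W.~P.~Tay, ``The value of feedback in decentralized detection,'' arXiv:1108.6121, 2011.

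\bibitem{TTW1} W.~P.~Tay, J.~N.~Tsitsiklis and M.~Z.~Win, ``Data fusion trees for detection: Does architecture matter?'' \emph{IEEE Trans. Inform. Theory}, vol.~54, 2008.

\bibitem{TTW2} W.~P.~Tay, J.~N.~Tsitsiklis and M.~Z.~Win, ``On the subexponential decay of detection error probabilities in long tandems,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, 2008.

\bibitem{Val} L.~G.~Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, 1984.

\bibitem{Z1} Z.~Zhang, E.~K.~P.~Chong, A.~Pezeshki, W.~Moran and S.~D.~Howard, ``Learning in hierarchical social networks,'' arXiv:1206.0652, 2012.

\bibitem{Z2} Z.~Zhang, E.~K.~P.~Chong, A.~Pezeshki, W.~Moran and S.~D.~Howard, ``Detection performance of $M$-ary relay trees with non-binary message alphabets,'' arXiv:1202.2319, 2012.

\end{thebibliography}

\end{document}
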